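# A Sharp Slack Threshold for Bounded-Memory Planning in Two-Objective Lexicographic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic MDP with slack lets a planner lose up to $\delta$ of a primary objective, from every state, in order to improve a secondary one. Lexicographic Value Iteration (LVI) enforces this action by action and pays a factor $1/(1-\gamma)$ in slack, where $\gamma$ is the discount factor. We show that this factor is optimal for polynomial-time planners that return stationary policies, unless P = NP. We also determine how much memory helps. For two objectives with a single ordering, let $\kappa_M=1+\gamma/(M(1-\gamma))$. One can compute in polynomial time a randomized policy with $M$ memory states and slack $\kappa_M\delta$ whose secondary value matches or exceeds that of every policy with slack $\delta$. Conversely, fix a rational $\gamma\in(0,1)$, $M\ge1$, $1\le\alpha<\kappa_M$ and $\epsilon\in(0,1)$. On $n$-state problems, it is NP-hard to find a policy with $M$ memory states and slack $\alpha\delta$ whose secondary value is within a factor $2^{n^{1-\epsilon}}$ of the best deterministic stationary policy with slack $\delta$.

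## 1 Introduction

Many planning problems rank their objectives but tolerate a small loss in the first. The driver of a semi-autonomous car, for example, may accept a slightly longer trip in exchange for less manual driving. Wray, Zilberstein, and Mouaddib (2015) modeled such preferences with Lexicographic MDPs (LMDPs) and called the tolerated loss *slack*. Their algorithm, LVI, discards each action that is more than $(1-\gamma)\delta$ from optimal for the primary objective, then optimizes the next objective over the remaining actions. Their Proposition 1 shows that the total loss is at most $\delta$ from every state.

This rule looks wasteful. When $\gamma=0.99$, no action may use more than one percent of the slack, even if no other action uses any. One might expect a planner that allocates slack globally to do much better.

When slack is measured only at the initial state, global allocation is indeed possible. The problem is then a constrained MDP (Pineda, Wray, and Zilberstein 2015), which is a linear program over randomized policies (Altman 1999), although it is NP-hard over deterministic stationary ones (Feinberg 2000). Constraints imposed at every state behave differently. Chen and Blankenship (2004) treated them by adding a budget to the state, and Chang (2006) gave a local rule with the same factor $1-\gamma$.

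The closest work is that of Gan and Mandal (2026), who allow general costs and state-dependent bounds. They show that for each $\gamma$ there exist positive constants such that it is NP-hard to find a stationary policy with at most that much reward loss and constraint violation. They also give a bicriteria approximation scheme using history-dependent policies. These two results do not determine how much violation makes the problem tractable, or what a given amount of memory achieves.

We answer both questions exactly for two-objective LMDPs. For policies with $M$ memory states, the threshold is the factor

$$\kappa_M(\gamma)=1+\frac{\gamma}{M(1-\gamma)}.$$

If the slack is enlarged by this factor, the full secondary value is attainable in polynomial time. For fixed $\gamma$ and $M$ and any fixed smaller factor, it is NP-hard to achieve a certain constant additive error, and NP-hard to achieve a ratio of $2^{n^{1-\epsilon}}$. Since $\kappa_1=1/(1-\gamma)$, LVI sits exactly on the threshold for stationary policies. The upper bound is a sharp form of the familiar idea of rounding budgets or value targets (McMahan 2024; Gan and Mandal 2026). The main contribution is the matching lower bound.

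Section 2 defines the problem and the algorithm. Section 3 proves the two bounds and compares them with other models. Section 4 concludes.

## 2 Problem Definition

We use the simplest LMDPs, which have two objectives ordered in the same way at all states. Lower bounds for this case also apply to the general model that contains it.

**Definition 1.** A **two-objective LMDP** consists of:

- a set $S$ of $n$ states, with initial state $s_0$
- a finite nonempty set of actions at each state
- transition probabilities $T(s,a,s')$
- a primary reward $R_1(s,a)$ and a secondary reward $R_2(s,a)$
- a discount factor $\gamma\in(0,1)$ and a slack $\delta>0$

All numbers are rational. A common action set can be obtained by duplicating actions.

Let $V_1^*$ and $Q_1^*$ be the optimal primary value functions, which are computable in polynomial time by linear programming. The *cost* of an action is $c(s,a)=V_1^*(s)-Q_1^*(s,a)\ge0$. Every state has a *free* action, meaning one of cost zero. The *loss* of a policy $\pi$ is $L^\pi=V_1^*-V_1^\pi$. By telescoping,

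$$L^\pi=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t c(s^t,a^t)\Big].\tag{1}$$

**Definition 2.** An **$M$-mode policy** has memory states, or *modes*, $0,\dots,M-1$, one of which is initial. It draws an action $a$ from a distribution that depends on the current state $s$ and mode $m$. After observing the next state $s'$, it draws the next mode from a distribution that depends on $(s,m,a,s')$. The policy **has slack $\delta$** if $L^\pi(s,m)\le\delta$ for all $s$ and $m$.

One-mode policies are the randomized stationary policies. Requiring the bound only at reachable pairs $(s,m)$ would change nothing. Indeed, after assigning free actions to all unreachable pairs, the loss at each of them is at most $\gamma$ times the maximum loss.

A history-dependent policy has slack $\delta$ if its loss, conditional on any history of positive probability, is at most $\delta$. We use two benchmarks:

- $\mathrm{OPT}_\delta$ is the largest $V_2(s_0)$ of a deterministic stationary policy with slack $\delta$.
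- $\mathrm{OPT}^{\rm hist}_\delta\ge\mathrm{OPT}_\delta$ is the corresponding supremum over randomized history-dependent policies.

The algorithm below competes with the larger benchmark. The hardness result holds even against the smaller one.

### Local Slack with Modes

LVI with local slack $\eta$ maximizes $V_2$ over the actions with $c(s,a)\le\eta$. To extend it, put $d=\delta/M$ and let mode $m$ stand for a planned loss in $[md,(m+1)d]$. At each pair $(s,m)$, require the action $a$ and next mode $m'$ to satisfy

$$\mathbb E\big[c(s,a)+\gamma m'd\big]\le(m+1)d.\tag{2}$$

For $M=1$, this is LVI's restriction with $\eta=\delta$, imposed in expectation.

**Algorithm 1.** Maximize $\sum_{s,m,a}x(s,m,a)R_2(s,a)$ over $x,y\ge0$, subject to the following constraints for all values of the free indices:

$$\sum_{m'}y(s,m,a,s',m')=T(s,a,s')\,x(s,m,a),\tag{3}$$

$$\sum_a x(s',m',a)=\big[(s',m')=(s_0,M-1)\big]+\gamma\sum_{s,m,a}y(s,m,a,s',m'),\tag{4}$$

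$$\sum_{a,s',m'}y(s,m,a,s',m')\big(c(s,a)+\gamma m'd-(m+1)d\big)\le0.\tag{5}$$

Here $[\cdot]$ is an indicator. Return the policy that starts in mode $M-1$, draws actions in proportion to $x$, and draws next modes in proportion to $y$. At pairs with $\sum_a x(s,m,a)=0$, it takes a free action and moves to mode $0$.

## 3 Theoretical Analysis

The analysis has three parts. The first shows that the factor $\kappa_M$ is achievable. The second shows that every smaller factor is NP-hard. The third gives an unconditional version and relates the result to other models.

### Upper Bound on Slack

The slack bound in the first proposition is due to Wray, Zilberstein, and Mouaddib (2015).

**Proposition 1.** LVI with $\eta=\delta$, solved exactly, returns a deterministic stationary policy with slack $\kappa_1\delta$ and secondary value at least $\mathrm{OPT}_\delta$.

*Proof.* All remaining actions cost at most $\delta$, so Equation 1 bounds the loss by $\delta/(1-\gamma)$. A deterministic stationary policy $\sigma$ with slack $\delta$ satisfies $c(s,\sigma(s))\le L^\sigma(s)\le\delta$. Hence none of its actions is discarded. □

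**Proposition 2.** Algorithm 1 runs in time polynomial in $M$ and the input size. It returns an $M$-mode policy with slack $\kappa_M\delta$ and secondary value at least $\mathrm{OPT}^{\rm hist}_\delta$.

*Proof.* Let $\sigma$ be a history-dependent policy with slack $\delta$, and let $L(h)\in[0,\delta]$ be its loss after history $h$. Label the initial history $M-1$. Give every other history $h$ of positive probability a label $m\in\{0,\dots,M-1\}$ with $md\le L(h)\le(m+1)d$. If $h$ has label $m$ and its random successor $h'$ has label $m'$, then

$$\mathbb E[c+\gamma m'd\mid h]\le\mathbb E[c+\gamma L(h')\mid h]=L(h)\le(m+1)d.$$

The expected discounted visit counts of this labeled process therefore satisfy Equations 3–5. So the program has value at least $\mathrm{OPT}^{\rm hist}_\delta$. It is bounded because Equations 3 and 4 give $\sum x=1/(1-\gamma)$.

Let $\pi$ be the returned policy. By Equations 3 and 4, the vector $\sum_a x(\cdot,\cdot,a)$ solves the discounted flow equations of the Markov chain that $\pi$ induces on pairs. These equations have a unique solution, so $\pi$ attains the value of the program.

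Finally, $\pi$ satisfies Equation 2 at every pair. Let $\Delta=\max_{s,m}\big(L^\pi(s,m)-(m+1)d\big)$. Then

$$L^\pi(s,m)\le\mathbb E\big[c+\gamma((m'+1)d+\Delta)\big]\le(m+1)d+\gamma d+\gamma\Delta.$$

Thus $\Delta\le\gamma d/(1-\gamma)$, and every loss is at most $\delta+\Delta\le\kappa_M\delta$. □

### Hardness Below the Threshold

The idea is to offer $M+1$ levels of service at each state, with intended losses $0,1/M,\dots,1$. A policy with $M$ modes must merge two adjacent levels, and so overpays by $1/M$ for the lower one. We arrange for these overpayments to accumulate, whichever levels are merged, until they approach $(\gamma+\gamma^2+\cdots)/M$.

The benchmark policy has no memory. It instead uses many copies of each state and gives each copy one level. Finding a suitable assignment of levels is a hypergraph coloring problem.

A $q$-coloring of a hypergraph is *rainbow* if every hyperedge contains all $q$ colors. Guruswami and Lee (2015) proved that rainbow colorable hypergraphs are NP-hard to color with any constant number of colors, even when hyperedges have size $2q$. We can afford much larger hyperedges, so a short and standard long-code argument gives the form we need.

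It starts from the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with sides $U,Y$ and a map $p_f:\Sigma\to\Sigma$ on each edge $f=(u,y)$. A labeling $\lambda:U\cup Y\to\Sigma$ satisfies $f$ if $p_f(\lambda(u))=\lambda(y)$. For each $\epsilon_0>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\epsilon_0$ fraction of the edges.

**Proposition 3.** For each $q\ge2$ there is $\tau\in(0,1]$ with the following property. Given a hypergraph whose hyperedges are nonempty and have size bounded in terms of $q$, and a distribution $\mu$ on its hyperedges, it is NP-hard to distinguish these cases:

- **Yes:** There is a rainbow $q$-coloring.
- **No:** Under every $q$-coloring, a hyperedge drawn from $\mu$ is monochromatic with probability at least $\tau$.

*Proof.* Take Label Cover with $\epsilon_0=1/(2q^5)$, and let $C$ be the set of colors. The vertices are the pairs $(u,\psi)\in U\times C^\Sigma$.

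To draw a hyperedge, first choose a uniform edge $f=(u,y)$ and a uniform edge $f'=(u',y)$ at the same $y$. Call a pair $(F,F')$ of nonempty subsets of $C^\Sigma$ *good* if

$$\{\psi(\ell):\psi\in F\}\cup\{\psi(\ell'):\psi\in F'\}=C\quad\text{whenever }p_f(\ell)=p_{f'}(\ell').$$

The pair of full sets is good. Choose a good pair uniformly and output $(\{u\}\times F)\cup(\{u'\}\times F')$. This distribution can be listed in polynomial time.

If $\lambda$ satisfies all edges, then coloring $(u,\psi)$ by $\psi(\lambda(u))$ is rainbow.

Now suppose that no labeling satisfies more than an $\epsilon_0$ fraction, and fix a coloring. Let $\{u\}\times F_u$ be a largest color class within $\{u\}\times C^\Sigma$. Let $\Lambda_u$ be the set of labels $\ell$ with $\{\psi(\ell):\psi\in F_u\}\ne C$. The density of $F_u$ lies between $1/q$ and $(1-1/q)^{|\Lambda_u|}$, so $|\Lambda_u|\le q\ln q\le q^2$.

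If $(F_u,F_{u'})$ is not good, then $p_f(\ell)=p_{f'}(\ell')$ for some $\ell\in\Lambda_u$ and $\ell'\in\Lambda_{u'}$. Label each $u$ uniformly from $\Lambda_u$. Independently, label each $y$ by $p_{f'}(\ell')$, for a uniform edge $f'=(u',y)$ and a uniform $\ell'\in\Lambda_{u'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $q^{-4}\Pr[(F_u,F_{u'})\text{ is not good}]$. This probability is therefore at most $1/(2q)$.

Given $y$, the vertices $u,u'$ are independent and identically distributed. So $F_u$ and $F_{u'}$ have the same color with probability at least $1/q$. With probability at least $1/(2q)$, they both have the same color and form a good pair. That pair is then chosen with probability at least $4^{-q^{|\Sigma|}}$. Take $\tau=4^{-q^{|\Sigma|}}/(2q)$. □

Fix a rational $\gamma\in(0,1)$, $M\ge1$ and $1\le\alpha<\kappa_M$. Apply Proposition 3 with colors $0,\dots,M$, and define

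$$\beta_0=0,\qquad\beta_\nu=\gamma/M+\gamma\beta_{\nu-1}.$$

The numbers $1+\beta_\nu$ increase to $\kappa_M$. Choose $N$ with $1+\beta_N>\alpha$, and put $D=MN$ and $W=\sum_{t=0}^D M^t$. Choose an integer $B>1/\gamma$ so large that, with $\rho=1-1/(\gamma B)$,

$$\rho^{D+1}(1+\beta_N)>\alpha\qquad\text{and}\qquad B\tau^{D+1}\ge2(D+1)W.\tag{6}$$

Put $\zeta=B^{-(D+2)}$. None of these constants depends on the hypergraph.

Let $\omega$ be a nonempty word of length at most $D+1$ over the letters $0,\dots,M$. Pad it on the right to length $D+1$ and read it as an integer in base $M+1$. Write $\mathrm{lo}(\omega)$ for the result of padding with $0$, and $\mathrm{hi}(\omega)$ for the result of padding with $M$. Define

$$\theta(\omega)=B^{D+2-|\omega|}\,\zeta^{\mathrm{lo}(\omega)}.$$

If $\omega'$ is a prefix of $\omega$, then $\mathrm{lo}(\omega')\le\mathrm{lo}(\omega)\le\mathrm{hi}(\omega')$. If $J<j$ are letters appended to a word $w$, then $\mathrm{hi}(wJ)\le\mathrm{lo}(wj)-1$. Consequently,

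$$\theta(\omega')\ge B\,\theta(\omega)\quad\text{if }\omega'\text{ is a nonempty proper prefix of }\omega,\tag{7}$$

$$\zeta^{\mathrm{hi}(wJ)}\ge B\,\theta(wj)\quad\text{if }J<j.\tag{8}$$

A *trail* is a sequence $\xi=((e_1,i_1),\dots,(e_t,i_t))$, where $0\le t\le D$, each $e_r$ is a hyperedge, and each $i_r\in\{0,\dots,M-1\}$. Its *word* is $w=i_1\cdots i_t$, so there are $W$ possible words. Write $\xi_{<r}$ for its first $r-1$ terms, and put $\mu(\xi)=\prod_r\mu(e_r)$. Let $\nu(w,j)$ be the largest number of times that a single letter $i\le j$ occurs in $w$. This number is nondecreasing in $j$.

**Definition 3.** The **hypergraph's LMDP** has slack $\delta=1$. Its states are $s_0$, an absorbing sink, a *node* $(\xi,v)$ for each trail and vertex, and an *entry* $[\xi,e]$ for each trail and hyperedge. Each action has a cost $c$ and a penalty $p$, both zero unless stated, and its rewards are $R_1=-c$ and $R_2=1-p$. Below, $w$ is the word of $\xi$.

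- At $s_0$, the only action leads to $[\xi,e]$ with probability $\mu(\xi)\mu(e)\zeta^{-\mathrm{lo}(wM)}/Z$. Here $Z=\sum_w\zeta^{-\mathrm{lo}(wM)}$, summed over the $W$ words.
- At $[\xi,e]$, there is one action for each $v\in e$, leading to $(\xi,v)$.
- At $(\xi,v)$, there are actions of each *type* $J\in\{0,\dots,M\}$, with penalty $\zeta^{\mathrm{hi}(wJ)}$.
  - If $\nu(w,J)=0$, there is one such action. It costs $J/M$ and leads to the sink.
  - Otherwise, let $i\le J$ be the smallest letter that occurs $\nu(w,J)$ times in $w$, and let $r$ be its last position. For each $v'\in e_r$, there is an action that costs $(J-\gamma i)/M$ and leads to $(\xi_{<r},v')$.

This LMDP can be built in polynomial time because $D$ is constant. All costs lie in $[0,1]$, and actions of type $0$ cost nothing. Hence $V_1^*=0$, and $c$ agrees with the cost of Section 2.

Write $P^\pi=1/(1-\gamma)-V_2^\pi$ for the expected discounted penalty, and define the constant

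$$g=\gamma^2(D+1)W/Z.$$

Since $Z\ge B\ge2(D+1)W$, we have $0<g<1/2$.

**Proposition 4.** In the Yes case, some deterministic stationary policy has slack $1$ and $P(s_0)\le g$.

*Proof.* Let $\chi$ be a rainbow coloring. At an entry $[\xi,e]$, choose $v\in e$ with $\chi(v)=M$. At a node $(\xi,v)$, use type $J=\chi(v)$. If this type does not lead to the sink, choose $v'\in e_r$ with $\chi(v')=i$, where $i$ and $r$ are as in Definition 3.

We have $(J-\gamma i)/M+\gamma i/M=J/M$. By induction on the length of the trail, the loss at $(\xi,v)$ is therefore $\chi(v)/M$. So the policy has slack $1$.

From $[\xi,e]$, the policy visits at most $D+1$ nodes, because the trail shortens at each step. Each penalty has the form $\zeta^{\mathrm{hi}(\omega)}$ for a prefix $\omega$ of $wM$, and so is at most $\zeta^{\mathrm{lo}(wM)}$. Thus $P([\xi,e])\le\gamma(D+1)\zeta^{\mathrm{lo}(wM)}$. The weights $\mu(\xi)\mu(e)$ sum to $W$ over all entries, which gives $P(s_0)\le g$. □

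For the converse, fix an $M$-mode policy with slack $\alpha$, and write $L$ and $P$ for its loss and penalty. For a node $z=(\xi,v)$ with word $w$ and a letter $j$, define

$$h_j(z)=\min\{L(z,m):P(z,m)\le\theta(wj)\},$$

where the minimum is over modes and $\min\emptyset=\infty$. This is what the policy pays to provide level $j$ at $z$. Since $\theta(wj)$ decreases in $j$, we have $h_0(z)\le\dots\le h_M(z)$.

Each trail $\xi$ now defines a coloring $\chi_\xi$ of the vertices. If $h_M(\xi,v)=\infty$, put $\chi_\xi(v)=M$. Otherwise, the $M+1$ numbers $h_j(\xi,v)$ are all among the $M$ losses at that node, so two consecutive ones are equal. In that case, let $\chi_\xi(v)$ be the least $i\le M-1$ with $h_i(\xi,v)=h_{i+1}(\xi,v)$.

Call a trail *aligned* if, for each $r$, every vertex of $e_r$ has color $i_r$ under $\chi_{\xi_{<r}}$. Prefixes of aligned trails are aligned. The next proposition shows that overpayments accumulate along such trails.

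**Proposition 5.** Let $\xi$ be an aligned trail with length $t$ and word $w$. For every vertex $v$ and letter $j$,

$$h_j(\xi,v)\ge\rho^{\,t+1}\big(j/M+\beta_{\nu(w,j)}\big).$$

*Proof.* Use strong induction on $t$. Let $z=(\xi,v)$, and let $m$ be a mode with $P(z,m)\le\theta(wj)$. If there is no such mode, the claim is trivial.

Take one step from $(z,m)$. Let the random action have type $J$, cost $c$ and penalty $p$, and let $(z',m')$ be the next pair. The nonnegative variable $p+\gamma P(z',m')$ has mean $P(z,m)$. By Markov's inequality, with probability at least $\rho$,

$$p+\gamma P(z',m')<\gamma B\,\theta(wj).\tag{9}$$

We show that Equation 9 implies

$$c+\gamma L(z',m')\ge\rho^{\,t}\big(j/M+\beta_{\nu(w,j)}\big).\tag{10}$$

This suffices, because the left side is always nonnegative and has mean $L(z,m)$.

Assume Equation 9. Equation 8 gives $J\ge j$, and hence $\nu':=\nu(w,J)\ge\nu(w,j)$. If $\nu'=0$, then $c=J/M$ and $\beta_{\nu(w,j)}=0$, so Equation 10 holds. This case includes $t=0$.

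Otherwise, let $i$ and $r$ be as in Definition 3. Then $i=i_r$ and $z'=(\xi_{<r},v')$ for some $v'\in e_r$. Equations 9 and 7 give

$$P(z',m')<B\,\theta(wj)\le\theta(i_1\cdots i_r).$$

Therefore $L(z',m')\ge h_i(z')$. By alignment, $h_i(z')=h_{i+1}(z')$.

The letter $i$ occurs $\nu'-1$ times in $i_1\cdots i_{r-1}$, so $\nu(i_1\cdots i_{r-1},\,i+1)\ge\nu'-1$. Apply the induction hypothesis to $\xi_{<r}$ and the letter $i+1$. Since $r\le t$,

$$L(z',m')\ge\rho^{\,t}\big((i+1)/M+\beta_{\nu'-1}\big).$$

Using $c=(J-\gamma i)/M\ge0$, we obtain

$$c+\gamma L(z',m')\ge\rho^{\,t}\Big(\frac{J-\gamma i}{M}+\frac{\gamma(i+1)}{M}+\gamma\beta_{\nu'-1}\Big)=\rho^{\,t}\big(J/M+\beta_{\nu'}\big).$$

This implies Equation 10. □

**Proposition 6.** In the No case, every $M$-mode policy with slack $\alpha$ satisfies $P(s_0,m)\ge2g$ for every mode $m$.

*Proof.* Consider an aligned trail $\xi$ of length $D=MN$. Some letter occurs at least $N$ times in its word. Proposition 5 and Equation 6 give $h_M(\xi,v)>\alpha$ for every $v$. No loss exceeds $\alpha$, so $h_M(\xi,v)=\infty$. Thus $\chi_\xi$ gives every vertex the color $M$.

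Call an entry $[\xi,e]$ *blocked* if every vertex of $e$ has color $M$ under $\chi_\xi$. Starting with the empty trail, repeatedly draw $e$ from $\mu$ and proceed as follows:

- If $e$ is not monochromatic under $\chi_\xi$, abort.
- If all its vertices have color $M$, output the blocked entry $[\xi,e]$ and stop.
- If all its vertices have color $i<M$, append $(e,i)$ to $\xi$.

The trail stays aligned, so there are at most $D+1$ draws. Each draw avoids aborting with conditional probability at least $\tau$. A given entry is output with probability at most $\mu(\xi)\mu(e)$. Hence

$$\sum_{[\xi,e]\text{ blocked}}\mu(\xi)\mu(e)\ge\tau^{D+1}.$$

Every action at a blocked entry leads to a node where $P>\theta(wM)\ge B\zeta^{\mathrm{lo}(wM)}$ in all modes. By Equation 6,

$$P(s_0,m)\ge\gamma^2B\tau^{D+1}/Z\ge2g.\qquad\square$$

We can now state the main result. Its second part amplifies the gap by the standard device of composing copies in series.

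**Proposition 7 (Sharp threshold).** Fix a rational $\gamma\in(0,1)$, an integer $M\ge1$, and $1\le\alpha<\kappa_M(\gamma)$. Given a two-objective LMDP with discount $\gamma$, $R_1\in[-1,0]$ and $R_2\in[0,1]$, and a number $b>0$, it is NP-hard to distinguish $\mathrm{OPT}_\delta\ge b$ from each of the following:

**(a)** Every $M$-mode policy with slack $\alpha\delta$ has secondary value at most $b-g$, where $g>0$ depends only on $\gamma$, $M$ and $\alpha$. This holds even for LMDPs that are acyclic apart from a sink and have deterministic transitions after the first step.

**(b)** Every $M$-mode policy with slack $\alpha\delta$ has secondary value less than $2^{-n^{1-\epsilon}}b$, for any fixed $\epsilon\in(0,1)$.

*Proof.* Part (a) follows from Propositions 3, 4 and 6, with $b=1/(1-\gamma)-g$.

For part (b), take a rational $\phi\in(0,1)$ and put

$$\gamma'=\gamma(1-\phi),\qquad\delta=\frac{1-\gamma'}{1-\gamma}.$$

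As $\phi\to0$, we have $\gamma'\to\gamma$ and $\delta\to1$. We may therefore fix $\phi$ so that $\alpha\delta<\kappa_M(\gamma')$. Let $\mathcal G$ be the LMDP of Definition 3 for the parameters $\gamma'$, $M$ and $\alpha\delta$. Let it have $n_0$ states and constant $g$. Put

$$b_1=\frac1{1-\gamma'}-g,\qquad b_0=\frac1{1-\gamma'}-2g>0.$$

Build an LMDP with discount $\gamma$ and slack $\delta$ from $K$ copies of $\mathcal G$, an absorbing goal, and an absorbing dead end. It starts at the initial state of the first copy. An action $a$ at state $s$ of copy $k$ keeps its primary reward and has these outcomes:

- With probability $1-\phi$, it makes its usual transition inside copy $k$.
- With probability $\phi R_2(s,a)$, it advances to the initial state of copy $k+1$, or to the goal if $k=K$. Here $R_2$ is the reward in $\mathcal G$.
- With the remaining probability, it moves to the dead end.

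The new secondary reward is $1-\gamma$ per step at the goal and zero elsewhere. The two new states have primary reward zero, so again $V_1^*=0$.

An $M$-mode policy restricts on copy $k$ to an $M$-mode policy $\pi_k$ of $\mathcal G$. The process remains in the copy for $t$ steps with probability $(1-\phi)^t$, regardless of the actions taken. So, starting from $(s,m)$, the expected discounted cost paid inside the copy is $L^{\pi_k}(s,m)$. The discounted probability of advancing is

$$\sum_{t\ge0}\gamma^{t+1}(1-\phi)^t\phi\;\mathbb E^{\pi_k}\big[R_2(s^t,a^t)\big]=\gamma\phi\,V_2^{\pi_k}(s,m).\tag{11}$$

Both $L^{\pi_k}$ and $V_2^{\pi_k}$ are evaluated in $\mathcal G$, with discount $\gamma'$.

In the Yes case, use the policy of Proposition 4 in every copy. By backward induction over the copies, every loss is at most

$$1+\frac{\gamma\phi}{1-\gamma'}\,\delta=\delta.$$

Equation 11 then gives $\mathrm{OPT}_\delta\ge b:=(\gamma\phi b_1)^K$.

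In the No case, take any $M$-mode policy with slack $\alpha\delta$. Costs are nonnegative, so each $\pi_k$ has slack $\alpha\delta$ in $\mathcal G$. Proposition 6 gives $V_2^{\pi_k}(s_0,m)\le b_0$ for every mode in which the copy might be entered. By Equation 11 and backward induction, the secondary value is at most $(\gamma\phi b_0)^K=(b_0/b_1)^Kb$.

The ratio $b_1/b_0>1$ is a constant, and $n=Kn_0+2$. Taking $K$ to be a sufficiently large constant multiple of $n_0^{\lceil1/\epsilon\rceil}$ gives $(b_1/b_0)^K>2^{n^{1-\epsilon}}$. The reduction remains polynomial. □

An $M$-mode policy can be evaluated by solving a linear system. Proposition 7 therefore also makes it NP-hard to *find* an $M$-mode policy with slack $\alpha\delta$ that achieves additive error below $g$, or ratio $2^{n^{1-\epsilon}}$, relative to $\mathrm{OPT}_\delta$.

Rescaling the slack gives the conclusion for LVI as originally stated. With $\eta=(1-\gamma)\delta$, LVI respects slack $\delta$ and attains $\mathrm{OPT}_{(1-\gamma)\delta}$. Fix any rational $\lambda\in(1-\gamma,1]$. Unless P = NP, no polynomial-time planner that returns stationary policies with slack $\delta$ can always attain even $2^{-n^{1-\epsilon}}\mathrm{OPT}_{\lambda\delta}$.

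### Relation to Other Models

Against history-dependent policies, the threshold needs no complexity assumption.

**Proposition 8.** For every rational $\gamma\in(0,1)$, $M\ge1$ and $1\le\alpha<\kappa_M(\gamma)$, there is an LMDP in which a deterministic $(M+1)$-mode policy with slack $1$ has greater secondary value than every $M$-mode policy with slack $\alpha$.

*Proof.* Apply Definition 3 to the hypergraph with one vertex and one hyperedge. It satisfies the No condition with $\tau=1$. By Proposition 6, every $M$-mode policy with slack $\alpha$ has penalty at least $2g$.

Now use modes $0,\dots,M$. On leaving an entry, move to mode $M$. At a node in mode $J$, take the action of type $J$. If it leads to another node, move to the mode $i$ of Definition 3. The proof of Proposition 4 applies with the mode in place of the color. It gives slack $1$ and penalty at most $g$. □

By Propositions 2 and 8, the number of modes needed to guarantee $\mathrm{OPT}^{\rm hist}_\delta$ with slack $(1+\epsilon)\delta$ on all two-objective LMDPs with discount $\gamma$ is exactly

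$$\Big\lceil\frac{\gamma}{\epsilon(1-\gamma)}\Big\rceil.$$

For $\gamma=0.99$, the optimal factor is $100$ without memory, $50.5$ with one bit, and $2$ with $99$ modes.

The instances of Proposition 7(a) are also subprocess-constrained MDPs in the sense of Gan and Mandal (2026), with costs in $[0,1]$ and bound $1$ at every state. The case $M=1$ extends their hardness theorem from some positive violation to every violation below $\gamma/(1-\gamma)$. At that value, the constraints on these instances become vacuous.

Finally, linear scalarization limits how large the additive gap can be. Suppose $R_2\in[0,1]$, and let $\pi$ maximize $V_2-L/(\alpha\delta(1-\gamma))$ at all states. Comparison with a policy of zero loss shows that $\pi$ has slack $\alpha\delta$. Comparison with the benchmark shows that its additive error is at most $1/(\alpha(1-\gamma))$. So the gap cannot exceed a $1/\alpha$ fraction of the range of secondary values.

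## 4 Conclusion

For two-objective LMDPs with slack at every state, and for fixed $\gamma$ and $M$, the factor $1+\gamma/(M(1-\gamma))$ is an exact threshold for planning with $M$ modes. At the threshold, no secondary value need be lost. Below it, even a nearly exponential approximation is NP-hard. In this worst-case sense, LVI's local rule is the best possible among efficient planners that return stationary policies, unless P = NP.

The additive gap in Proposition 7(a) is a very small constant, and we have not determined its best value. The upper bound covers only two objectives with one ordering. We have also not determined the corresponding thresholds for more objectives or for state-dependent orderings.
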